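# Bounds and Distributed Constraint Qualifications for $P_0$ Complementarity Problems and Coupled Convex Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian and McLinden bounded the solutions of a monotone complementarity problem by means of a feasible point, and proved existence under a constraint qualification distributed over several points. We extend both results to continuous $P_0$-functions in terms of a pointwise measure of nonmonotonicity, the local defect. A feasible point and a majorant of the local defect give an integral bound, which is best possible for every positive, continuous, nondecreasing majorant.

Next, let the local defect at $y$ be at most $h(\|y\|_1)$, where $h$ is continuous, nondecreasing, and either eventually constant or unbounded. We determine exactly which finite sets of function values guarantee a nonempty bounded solution set. If $h$ is eventually constant, the answer is a weighted averaging condition. If $h$ is unbounded and $\int^\infty dr/(1+h)$ diverges, it is a condition on signs. If the integral converges, the set must contain a positive multiple of each unit vector. Each condition comes with an explicit bound. The bounds and existence results apply to smooth coupled convex programs that satisfy a condition of Rosen's type with variable weights.

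AMS (MOS) Classification: 90C33, 90C30, 91A10

Key Words: Complementarity, $P_0$-functions, constraint qualifications, convex programs, bounds

## SIGNIFICANCE AND EXPLANATION

A few evaluations of a monotone function can certify that its complementarity problem has a solution and can limit the size of that solution. Many equilibrium models are not monotone. For $P_0$-functions whose departure from monotonicity can be estimated locally, for instance from the Jacobian, this paper identifies the values that still give such a certificate.

## 1. The $P_0$ Complementarity Problem

Our subject is the information that finitely many values of a continuous function $F:R^k_+\to R^k$ give about the solutions of

$$w=F(z)\ge0,\quad z\ge0,\quad zw=0. \tag{1.1}$$

A pair $(z,w)$ satisfying the first two conditions is *feasible*. Juxtaposition denotes the scalar product, $\circ$ the componentwise product, and $e$ the vector of ones. We write $a=a_+-a_-$ for the splitting into positive and negative parts, and put

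$$\pi(y,y')=\pi_F(y,y'):=(y'-y)\circ(F(y')-F(y)).$$

Following [12], $F$ is a *$P_0$-function* if for all $y\ne y'$ there is an $i$ with $y_i\neq y_i'$ and $\pi_i(y,y')\ge0$. It is a *$P$-function* if the last inequality can always be made strict. If $F$ is a $P_0$-function and $\varepsilon>0$, then $y\mapsto F(y)+\varepsilon y$ is a $P$-function.

For $c\ge0$ let

$$[a]_c:=(1+c)\,ea_+-ea_-.$$

This function is nondecreasing in $a$ and $c$, and sublinear in $a$. It also satisfies

$$r>0,\quad ra\ge0,\quad \max_i r_i\le(1+c)\min_i r_i\quad\Longrightarrow\quad[a]_c\ge0. \tag{1.2}$$

We say that $F$ has *defect at most $c$* on $U$ if $[\pi(y,y')]_c\ge0$ for all $y,y'\in U$. This is monotonicity when $c=0$, and in general it is the $P_*(\kappa)$ property [6,14] with $c=4\kappa$.

The *local defect* $\eta(y)\in[0,\infty]$ is the infimum of those $c$ for which $F$ has defect at most $c$ on some neighborhood of $y$ in $R^k_+$. It is upper semicontinuous. We use the conventions $1/0=\infty$, $1/\infty=0$ and $0\cdot\infty=0$. Our first result converts this local information into a global bound.

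**1.1 Theorem** Let $F$ be a continuous $P_0$-function on $R^k_+$ and let $(z,w)$ be feasible. Let $h:[0,\infty)\to[0,\infty]$ be upper semicontinuous, with $\eta(y)\le h(wy)$ for all $y\ge0$. Define

$$\beta(g):=\sup\Big\{s\ge g\ \Big|\ \int_g^s\frac{dr}{h(r)}\le g\Big\}, \tag{1.3}$$

and let $I=\{i\mid w_i>0\}$ and $J=\{i\mid z_i>0\}$.

(a) Every solution $(\bar z,\bar w)$ of (1.1) satisfies $\bar zw\le\beta(zw)$. Hence

$$\|\bar z_I\|_1\le\beta(zw)\big/\min_{i\in I}w_i .$$

(b) If $h$ is nondecreasing, every feasible $(\bar z,\bar w)$ satisfies $\bar zw+z\bar w\le\beta(zw+\bar z\bar w)$. Hence every solution satisfies

$$\|\bar z_I,\bar w_J\|_1\le\beta(zw)\big/\min\{\min_{i\in I}w_i,\ \min_{i\in J}z_i\}.$$

(c) If $w>0$ and $\beta(zw)<\infty$, then (1.1) has a solution.

We shall work on boxes, that is, products of compact intervals. Call $x\in Q$ a *solution for $G$ on the box $Q$* if

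$$(x-y)\circ G(x)\le0\quad\text{for all }y\in Q .$$

For continuous $G$ such a point exists, by Brouwer's theorem applied to the projection of $x-G(x)$ on $Q$. A solution on $[0,M]^k$ with $x<Me$ solves the complementarity problem for $G$. Conversely, a solution of that problem is a solution on $[0,M]^k$ for all large $M$.

The local inequalities cannot simply be added along a segment, because the cone $\{a\mid[a]_c\ge0\}$ is in general not convex. We therefore replace the segment by a chain whose products are all dominated by vectors of one sign pattern. The construction resembles Moreau's catching-up scheme [13]. For given $z,\bar z\geq 0$ write

$$y(t):=z+t\circ(\bar z-z),\qquad t\in[0,1]^k .$$

**1.2 Lemma** Let $G$ be a continuous $P$-function on $R^k_+$. For each $n$ there are vectors $0=t^0\le t^1\le\dots\le t^n=e$ such that

$$\pi_G\big(y(t^{m-1}),y(t^m)\big)\le\tfrac1n\,(t^m-t^{m-1})\circ\pi_G(z,\bar z),\qquad m=1,\dots,n, \tag{1.4}$$

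and $\max_m\|t^m-t^{m-1}\|\to0$ as $n\to\infty$.

*Proof* If $z_i=\bar z_i$, both sides of (1.4) vanish in component $i$. Put $t_i^m=m/n$ for these indices and discard them. In the remaining variables,

$$\hat G(t):=(\bar z-z)\circ\big(G(y(t))-G(z)\big)$$

is a $P$-function on the unit cube, because $\pi_{\hat G}(t,t')=\pi_G(y(t),y(t'))$. Moreover $\hat G(0)=0$ and $\hat G(e)=b:=\pi_G(z,\bar z)$.

Let $t^m$ be a solution for $\hat G-(m/n)b$ on the box $\{t\mid t^{m-1}\le t\le e\}$. Then

$$t_i^m<1\ \Rightarrow\ \hat G_i(t^m)\ge mb_i/n,\qquad\quad t_i^m>t_i^{m-1}\ \Rightarrow\ \hat G_i(t^m)\le mb_i/n .$$

The first implication also holds for $m=0$. If $t_i^m>t_i^{m-1}$, then $t_i^{m-1}<1$, and so $\hat G_i(t^m)-\hat G_i(t^{m-1})\le b_i/n$. This proves (1.4). For $m=n$ the first implication gives $\pi_{\hat G}(t^n,e)\le0$, whence $t^n=e$.

Finally, for each $\delta>0$, compactness gives a positive lower bound for the largest component of $\pi_{\hat G}(t,t')$ over pairs with $\|t-t'\|\ge\delta$. The right side of (1.4) is $O(1/n)$, so the steps tend to zero uniformly. □

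**1.3 Lemma** Let $F$ be a continuous $P_0$-function on $R^k_+$, let $z,\bar z\ge0$ and let $a\ge\pi(z,\bar z)$. Let $\theta:R\to[0,\infty)$ be continuous, with $\theta(-at)\,\eta(y(t))\le1$ for all $t\in[0,1]^k$. Then

$$\int_0^{-ea}\theta(\sigma)\,d\sigma\le ea_+ . \tag{1.5}$$

In particular, if $\eta\le c<\infty$ on a box in $R^k_+$, then $F$ has defect at most $c$ on that box.

*Proof* Fix $\varepsilon>0$ and let $E:=\{t\in[0,1]^k\mid\theta(-at)\ge\varepsilon\}$. For $t\in E$ put $c(t):=(1+\varepsilon)/\theta(-at)$, so that $c(t)>\eta(y(t))$. There is a $\delta>0$ such that

$$[\pi(y(t),y(t'))]_{c(t)}\ge0\qquad\text{for }t\in E,\ t'\in[0,1]^k,\ \|t'-t\|<\delta. \tag{1.6}$$

Otherwise a sequence of violating pairs would converge to some $(t^*,t^*)$ with $t^*\in E$. Since $c$ is continuous on $E$, this would contradict $c(t^*)>\eta(y(t^*))$.

Apply Lemma 1.2 to $G(y)=F(y)+\varepsilon y$, with $n$ so large that all steps are shorter than $\delta$. Write

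$$d:=(\bar z-z)\circ(\bar z-z),\qquad\tau^m:=t^m-t^{m-1},\qquad\sigma_m:=-at^m.$$

We have $\pi_F\le\pi_G$ and $\pi_G(z,\bar z)\le a+\varepsilon d$. If $t^{m-1}\in E$, then (1.4) and (1.6) give

$$0\le[\tau^m\circ(a+\varepsilon d)]_{c(t^{m-1})}\le(a+\varepsilon d)\tau^m+c(t^{m-1})\,(a_++\varepsilon d)\tau^m .$$

With $\Theta:=\max_t\theta(-at)$ it follows that

$$\theta(\sigma_{m-1})(\sigma_m-\sigma_{m-1})\le\varepsilon\Theta\, d\tau^m+(1+\varepsilon)(a_++\varepsilon d)\tau^m .$$

If $t^{m-1}\notin E$, the left side is at most $\varepsilon a_-\tau^m$. Since $\sum_m\tau^m=e$, we obtain

$$\sum_m\theta(\sigma_{m-1})(\sigma_m-\sigma_{m-1})\le(1+\varepsilon)(ea_++\varepsilon\, ed)+\varepsilon\Theta\, ed+\varepsilon\, ea_- .$$

The increments $\sigma_m-\sigma_{m-1}$ tend to zero uniformly, and their absolute values sum to at most $\|a\|_1$. The left side therefore tends to the integral in (1.5) as $n\to\infty$. Now let $\varepsilon\to0$.

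For the last assertion take $a=\pi(z,\bar z)$ and $\theta\equiv1/c'$ with $c'>c$. Then (1.5) says that $[a]_{c'}\ge0$, and we let $c'\downarrow c$. □

*Proof of Theorem 1.1* The function $1/h$ is lower semicontinuous. On $[0,\infty)$ it is thus the increasing limit of the nonnegative continuous functions

$$\theta_l(r):=\inf_{r'\ge0}\big\{\min\{l,1/h(r')\}+l|r-r'|\big\},\qquad r\in R,\quad l=1,2,\dots$$

(a) We use only that $\bar z\ge0$ and $(\bar z-z)\circ F(\bar z)\le0$. These imply $a:=(z-\bar z)\circ w\ge\pi(z,\bar z)$ and $ea_+\le zw$. Also $zw-at=wy(t)$. Lemma 1.3 therefore applies with $\theta(\sigma)=\theta_l(zw+\sigma)$ and gives

$$\int_{zw}^{\bar zw}\theta_l(r)\,dr\le zw.$$

If $\bar zw\le zw$ there is nothing to prove. Otherwise monotone convergence gives $\bar zw\le\beta(zw)$.

(b) Take $a:=\pi(z,\bar z)$ and $g:=zw+\bar z\bar w$. Since $a\le z\circ w+\bar z\circ\bar w$, we have $ea_+\le g$. Furthermore

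$$g-at=wy(t)+\bar w\,(z+\bar z-y(t))\ge wy(t),\qquad g-ea=\bar zw+z\bar w .$$

As $h$ is nondecreasing, Lemma 1.3 applies with $\theta(\sigma)=\theta_l(g+\sigma)$. We conclude as in (a).

(c) Choose $M>\max\{\|z\|_\infty,\ \beta(zw)/\min_iw_i\}$ and let $\bar z$ be a solution for $F$ on $[0,M]^k$. The proof of (a) applies to $\bar z$ and shows that $\bar z<Me$. □

For $h\equiv0$ we have $\beta(g)=g$. This recovers, for continuous $F$, Theorem 1.1 of Mangasarian and McLinden [8] and the inequality behind their bounds for approximate solutions. For $h\equiv4\kappa$ we have $\beta(g)=(1+4\kappa)g$. Estimates of that kind are familiar from interior point methods [6]; see [7, Lemma 8.2] for a recent instance.

Theorem 1.1 needs no such uniform constant, and $h$ may be infinite on most of its domain. For example, let $h$ vanish on $(zw,zw+\delta)$ and be infinite elsewhere. Then $\beta(zw)=zw$. Thus the original bound $\bar zw\le zw$ holds for every continuous $P_0$-function that is locally monotone on one arbitrarily thin slab $zw<wy<zw+\delta$.

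When the local defect is finite, the $P_0$ hypothesis is automatic. For smooth $F$, the defect can be estimated from the Jacobian.

**1.4 Lemma** (a) If $F$ is continuous and $\eta$ is finite on $R^k_+$, then $F$ is a $P_0$-function.

(b) Let $F$ be continuously differentiable near $R^k_+$, and let $H:R^k_+\to[0,\infty)$ be continuous. If $[\xi\circ\nabla F(y)\xi]_{H(y)}\ge0$ for all $y\ge0$ and $\xi\in R^k$, then $\eta\le H$.

*Proof* (a) It suffices to show that $G(y):=F(y)+\varepsilon y$ is a $P$-function for each $\varepsilon>0$. It is one locally, because $[\pi_G(y,y')]_c\ge[\pi_F(y,y')]_c+\varepsilon\|y-y'\|_2^2$.

Suppose that $\pi_G(y,y')\le0$. Let $\Pi$ be the projection on the smallest box containing $y$ and $y'$, and put

$$\Psi(x):=G(\Pi x)+x-\Pi x,\qquad x\in R^k.$$

Both $(\Pi x)_i$ and $(x-\Pi x)_i$ are nondecreasing functions of $x_i$. Hence $\Psi(x)=\Psi(x')$ implies $\pi_G(\Pi x,\Pi x')\le0$. For $x,x'$ near a given point this forces $\Pi x=\Pi x'$, and then $x=x'$. By invariance of domain, $\Psi$ is a local homeomorphism. It is proper, since $\Psi(x)-x$ is bounded. A proper local homeomorphism of $R^k$ into itself is a homeomorphism [1], so $\Psi$ is injective.

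Let $x':=y'+G(y)-G(y')$. From $\pi_G(y,y')\le0$ we get $\Pi x'=y'$, and thus $\Psi(x')=G(y)=\Psi(y)$. Therefore $x'=y$ and $y'=\Pi x'=y$.

(b) Keep the same $G$. As $y',y''\to y$, with $\xi:=y''-y'$,

$$\pi_G(y',y'')=\xi\circ\nabla F(y)\xi+\varepsilon\,\xi\circ\xi+o(\|\xi\|^2).$$

So the local defect of $G$ at $y$ is at most $H(y)$. By (a) and Lemma 1.3, $G$ has defect at most $\max_UH$ on each box $U\subset R^k_+$. Let $\varepsilon\to0$, and then shrink $U$ through neighborhoods of $y$. □

Part (a) is in the tradition of [2,10]. For constant $H$, the relation between $P_*(\kappa)$ maps and their Jacobians is studied in [14]. By (1.2), the hypothesis of (b) holds if for each $y$ there is an $r>0$ such that $\operatorname{diag}(r)\nabla F(y)$ is positive semidefinite (not necessarily symmetric) and $\max r_i\le(1+H(y))\min r_i$. We use this to show that $\beta$ cannot be lowered.

**1.5 Example** Let $h$ be positive, finite, continuous and nondecreasing, and extend it by $h(0)$ to negative arguments. Let $g>0$ and $\Phi(s):=\int_g^sdr/h(r)$. Choose $0<b<\min\{g,\Phi(\infty)\}$ and $b/g<\gamma<1$. On $R^2_+$ define

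$$q(y):=\frac{\gamma y_1+\Phi(y_1+y_2)-b}{\gamma g-b},\qquad\rho:=\frac{1+\gamma h(0)}{1+h(0)}<1,\qquad F:=(1-\rho+\rho q,\ q).$$

The point $z=(g,0)$ has $w=(1,1)$ and $zw=g$. With $r:=(\partial_1q/\rho,\ \partial_2q)$ we find

$$\operatorname{diag}(r)\nabla F=\nabla q\,\nabla q^T,\qquad1\le\frac{r_1}{r_2}=\frac{1+\gamma h(wy)}{\rho}\le1+h(wy).$$

So $F$ is a $P_0$-function with $\eta(y)\le h(wy)$. The point $\bar z=(0,\Phi^{-1}(b))$ solves (1.1), and $\bar zw\to\beta(g)$ as $b\uparrow\min\{g,\Phi(\infty)\}$.

We turn to several points $z^1,\dots,z^p$, not necessarily feasible, with values $w^j=F(z^j)$. The distributed constraint qualification of [8] asks for a positive convex combination of the $w^j$. Three conditions on these vectors will take its place.

- **$(Q_c)$** There are $\lambda^j\ge0$ with $\sum_j\lambda^j=1$ and $\hat w:=\sum_j\lambda^j(w^j-c\,w^j_-)>0$.
- **$(Q_\infty)$** For each nonempty $S\subset\{1,\dots,k\}$ there is a $j$ with $w^j_S\ge0$ and $w^j_S\ne0$.
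- **$(Q_*)$** For each $i$, some $w^j$ is a positive multiple of the $i$th unit vector.

**1.6 Theorem** (Existence and bounds under the three qualifications) Let $F$ be continuous on $R^k_+$. In each of the following cases (1.1) is solvable, and every solution $\bar z$ obeys the stated bound.

(a) $F$ is defined and has defect at most $c$ on a set $D\supset R^k_+$ containing the $z^j$. Condition $(Q_c)$ holds with weights for which $\hat z:=\sum_j\lambda^j(z^j-c\,z^j_-)\ge0$. Then

$$\|\bar z\|_1\le\sum_j\lambda^j[z^j\circ w^j]_c\Big/\min_i\hat w_i .$$

(b) All $z^j\ge0$, condition $(Q_\infty)$ holds, and $\eta(y)\le h(\|y\|_1)$ for $y\geq0$. Here $h:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, and $K:=1+h$ satisfies $\int_0^\infty dr/K(r)=\infty$. Let $\mu$ be the smaller of $1$ and half the least positive component of the $w^j$, and put

$$\omega:=1+\max_j\|w^j\|_\infty,\qquad R_0:=k+\max_j\|z^j\|_1,\qquad\varepsilon(R):=\frac{\mu^2}{kR\,K(kR)} .$$

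Define $T(R)$ by $\int_g^{T(R)}dr/K(r)=g$, where $g=10\,\omega R/\varepsilon(R)$. Then, with the exponent denoting iteration,

$$\|\bar z\|_1\le T^{k+1}(R_0).$$

(c) All $z^j\ge0$, condition $(Q_*)$ holds, and $\eta$ is finite. Then $\bar z_i\le z_i^j$ whenever $w^j$ is a positive multiple of the $i$th unit vector.

*Proof* In each case it suffices to prove the bound for every solution $x$ for $F$ on $[0,M]^k$, for all large $M$. In cases (b) and (c), $F$ is a $P_0$-function by Lemma 1.4.

(a) Let $M\ge\max_j\|z^j\|_\infty$ and $s:=F(x)_+$. Then $x\circ s=0$, and $F_i(x)<0$ only if $x_i=M$. Consequently

$$\pi(z^j,x)\le(x-z^j)\circ(s-w^j)=z^j\circ w^j-x\circ w^j-s\circ z^j .$$

By sublinearity,

$$0\le[z^j\circ w^j]_c-x(w^j-c\,w^j_-)-s(z^j-c\,z^j_-).$$

Averaging as in [8] gives $x\hat w+s\hat z\le\sum_j\lambda^j[z^j\circ w^j]_c$, and the bound follows.

(b) We build a point with a positive value, one group of components at a time. Note that for $R\ge R_0$,

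$$\varepsilon(R)\le\mu\le1,\qquad T(R)\ge2R,\qquad\varepsilon(T(R))\le\varepsilon(R)/2 .$$

For such $R$, call $(y,v)$ an *$(S,R)$-pair* if

$$y\ge0,\quad F(y)\ge v,\quad y(F(y)-v)=0,\quad\|y\|_1\le R,\quad\|v\|_\infty\le\omega,\quad v_i\ge\varepsilon(R)\ \ (i\in S).$$

*Step 1: an estimate.* Let $(y,v)$ be an $(S,R)$-pair and write $\varepsilon=\varepsilon(R)$. We claim that $\|x\|_1<T(R)$ whenever $x\ge0$ and $u\in R^k$ satisfy

$$(x-y)\circ(F(x)-u)\le0,\quad\|u\|_\infty\le\omega,\quad0\le u_i\le\varepsilon/2\ \ (i\in S),\quad\sum_{i\notin S}x_i\le R. \tag{1.7}$$

Since $(x-y)\circ(F(y)-v)\ge0$, we have $\pi(y,x)\le a:=(x-y)\circ(u-v)$. For $i\in S$ we have $\varepsilon/2\le v_i-u_i\le\omega$, so $a_i\le\omega y_i$. For $i\notin S$ we have $|a_i|\le2\omega(x_i+y_i)$. Thus $ea_+\le4\omega R$.

For $t\in[0,1]^k$ and $\xi:=y+t\circ(x-y)$, the same inequalities give

$$-at=\sum_{i\in S}(v_i-u_i)(\xi_i-y_i)-\sum_{i\notin S}a_it_i\ \ge\ \frac\varepsilon2\sum_{i\in S}\xi_i-4\omega R .$$

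Also $\sum_{i\notin S}\xi_i\le2R$. With $g=10\,\omega R/\varepsilon$, it follows that $\|\xi\|_1\le g-2at/\varepsilon$.

Lemma 1.3 therefore applies to the points $y,x$ with $\theta(\sigma)=1/K((g+2\sigma/\varepsilon)_+)$. For $s:=g-2ea/\varepsilon\ge\|x\|_1$ it yields

$$\int_g^s\frac{dr}{K(r)}\le\frac{8\omega R}{\varepsilon}<g .$$

Hence $\|x\|_1\le s<T(R)$.

*Step 2: enlarging $S$.* Let $S\subset S'$, and let $(z,w)$ be one of the given points, with $w_i=0$ on $S$ and $w_i>0$ on $S'\setminus S$. We claim that if an $(S,R)$-pair $(y,v)$ exists, then so does an $(S',T(R))$-pair.

Put $M:=T(R)$, $\delta:=\varepsilon(M)$ and

$$u_i(x):=\delta\quad(i\in S),\qquad u_i(x):=w_i+z_i-x_i\quad(i\notin S).$$

Let $x$ be a solution for $F-u$ on $[0,M]^k$, and write $u=u(x)$. This box contains $y$ and $z$. Hence $\pi(z,x)\le b:=(x-z)\circ(u-w)$, where

$$b_i=\delta(x_i-z_i)\quad(i\in S),\qquad b_i=-(x_i-z_i)^2\quad(i\notin S).$$

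By Lemma 1.3, $F$ has defect at most $h(kM)$ on the box. Therefore

$$\sum_{i\notin S}(x_i-z_i)^2\le eb_-\le K(kM)\,eb_+\le K(kM)\,kM\delta=\mu^2 .$$

So $|x_i-z_i|\le\mu\le1$ for $i\notin S$, and all of (1.7) holds. Step 1 gives $\|x\|_1<M$. It follows that $F(x)\ge u$ and $x(F(x)-u)=0$. Finally, $u_i=\delta$ on $S$, and $u_i\ge w_i-\mu\ge\mu\ge\delta$ on $S'\setminus S$. Thus $(x,u)$ is an $(S',M)$-pair.

*Step 3: conclusion.* Start from $S'=\{1,\dots,k\}$. By $(Q_\infty)$ choose $j$ with $0\ne w^j_{S'}\ge0$, pass to $S:=\{i\in S'\mid w_i^j=0\}$, and repeat. The empty set is reached after $q\le k$ steps.

Now $(z^1,w^1)$ is an $(\emptyset,R_0)$-pair. Applying Step 2 along these sets in reverse order produces a $(\{1,\dots,k\},T^q(R_0))$-pair. For $M\ge T^q(R_0)$, every solution $x$ for $F$ on $[0,M]^k$ satisfies (1.7) for this pair with $u=0$. So $\|x\|_1<T^{q+1}(R_0)\le T^{k+1}(R_0)$.

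(c) Let $M>\max_j\|z^j\|_\infty$. Being finite and upper semicontinuous, $\eta$ is bounded on $[0,M]^k$, say by $c$. We have $\pi(z^j,x)\le a:=(z^j-x)\circ w^j$, so Lemma 1.3 gives $[a]_c\ge0$. If $w^j$ is a positive multiple of the $i$th unit vector, only $a_i$ can be nonzero. Hence $x_i\le z_i^j$. □

The case $c=0$ of (a) is exactly Theorem 1.4 of [8]. For $p=1$ and $z^1\geq 0$, both $(Q_c)$ and $(Q_\infty)$ reduce to strict feasibility. Existence under strict feasibility is known for monotone maps [11], maximal monotone operators [3,9], pseudomonotone maps [5], and $P_*(\kappa)$ maps and their quasi-$P_*$ and $P(\tau,\alpha,\beta)$ extensions [16]. Several of these classes contain maps that are not $P_0$-functions, and our results do not cover those maps.

We know of no earlier use of $(Q_c)$ with $c>0$, or of $(Q_\infty)$, for problem (1.1). The size of the bound in (b) is not claimed to be optimal. The three qualifications themselves, however, cannot be weakened.

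**1.7 Theorem** (Classification of distributed constraint qualifications) Let $h:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. Say that $w^1,\dots,w^p\in R^k$ *qualify* if (1.1) has a nonempty bounded solution set for every continuous $F:R^k_+\to R^k$ that takes these values and satisfies $\eta(y)\le h(\|y\|_1)$ for all $y\ge0$.

(a) If $h$ is eventually equal to $c$, the vectors qualify if and only if $(Q_c)$ holds.

(b) If $h$ is unbounded and $\int_0^\infty dr/(1+h(r))=\infty$, they qualify if and only if $(Q_\infty)$ holds.

(c) If $\int_0^\infty dr/(1+h(r))<\infty$, they qualify if and only if $(Q_*)$ holds.

*Proof* Sufficiency follows from Theorem 1.6. In case (a), Lemmas 1.3 and 1.4 supply its hypothesis that $F$ has defect at most $c$ on $R^k_+$. For necessity we construct in each case an admissible $F$ with an unbounded solution set.

(a) We use only that $(Q_c)$ fails and that $h(L)\ge c$ for some $L>0$. Let $u^j:=w^j-c\,w^j_-$. Separating the convex hull of the $u^j$ from the open positive orthant gives $0\ne d\ge0$ with $du^j\le0$ for all $j$.

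Let $\Pi$ be the projection on the half-space $\{u\mid du\le0\}$, and choose $N>0$ with all $u^j+Ne\ge0$. Let $\psi(t)=t$ for $t\ge0$ and $\psi(t)=t/(1+c)$ for $t<0$. With $\psi$ acting componentwise, define

$$F^0(y):=\psi(\Pi(y-Ne)).$$

Then $F^0(u^j+Ne)=w^j$, and $F^0(Ne+td)=0$ for all $t\ge0$.

The map $\Pi$ is monotone, and the difference quotients of $\psi$ lie in $[1/(1+c),1]$. By (1.2), $F^0$ has defect at most $c$. For $\|y\|_1<N$ we have $F^0(y)=(y-Ne)/(1+c)$, so the local defect vanishes there. Thus $F(y):=F^0(Ny/L)$ has the required properties.

(b) If $(Q_\infty)$ fails, there is a nonempty $S$ such that each $w^j_S$ is zero or has a negative component. For large $c$ we then have $\sum_{i\in S}(w^j-c\,w^j_-)_i\le0$ for all $j$, so $(Q_c)$ fails. Since $h$ is unbounded, the construction in (a) applies.

(c) We may suppose that no $w^j$ is a positive multiple of the last unit vector. Let a prime denote the first $k-1$ components. Choose $N>0$ with all $w^j+Ne\ge0$. Choose $A>0$ such that $A\|(w^j)'\|_2>w^j_k$ whenever $w_k^j>0$. With $K=1+h$ and $C\ge A^2/4$, set

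$$\Phi(s):=-C\int_s^\infty\frac{dr}{K(r)},\qquad\chi(t):=t_+-(t+1)_- ,$$

$$F(y):=\Big(y'-Ne',\ \ \chi\big(A\|y'-Ne'\|_2+\Phi(y_k)\big)\Big).$$

Since $\chi$ vanishes on $[-1,0]$, we have $F(Ne',y_k)=0$ for all large $y_k$.

To obtain the value $w^j$, take $y'=(w^j)'+Ne'$. As $y_k$ ranges over $[0,\infty)$, the argument of $\chi$ ranges over

$$\big[\,A\|(w^j)'\|_2+\Phi(0),\ A\|(w^j)'\|_2\,\big).$$

For large $C$ this interval contains $w^j_k$ if $w^j_k>0$, and contains $w^j_k-1$ otherwise. So $F$ takes all the prescribed values.

It remains to estimate the defect. Consider two points with difference $\xi$ and with last components at most $s$. The first $k-1$ components of $\pi$ are $\xi_i^2$. As $\chi$ is nondecreasing and 1-Lipschitz, there is an $\alpha\in[0,1]$ with

$$\pi_k\ge\alpha\Big(\frac{C\xi_k^2}{K(s)}-A|\xi_k|\,\|\xi'\|_2\Big)\ge-\frac{A^2K(s)}{4C}\|\xi'\|_2^2\ge-K(s)\|\xi'\|_2^2 .$$

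Hence $[\pi]_{h(s)}\ge0$. Letting $s\downarrow y_k$ gives $\eta(y)\le h(y_k)\le h(\|y\|_1)$. □

For $c>0$, the vectors $(1+c,-1)$ and $(-1,1+c)$ satisfy $(Q_0)$ but not $(Q_c)$. So the qualification of [8] does have to be modified as soon as any positive defect is allowed. The vectors $(1,0)$ and $(-L,1)$ satisfy $(Q_\infty)$ for every $L>0$, although neither is positive and only one is feasible.

Theorem 1.7 omits bounded $h$ that never attain their supremum $c$. For these, the proof shows that $(Q_c)$ is sufficient and that $(Q_{c'})$ is necessary for each $c'<c$.

## 2. Bounds for Solutions of Coupled Convex Programs

Let $x=(x_1,\dots,x_N)\in R^n$ be divided into blocks, and consider the programs

$$\min_{x_\nu}f_\nu(x)\quad\text{s.t.}\quad g_\nu(x_\nu)\le0,\ x_\nu\ge0,\qquad\nu=1,\dots,N. \tag{2.1}$$

All functions are twice continuously differentiable near the nonnegative orthant, and the components of each $g_\nu$ are convex. Collect the constraints into a vector $g(x)$ and the partial gradients $\nabla_{x_\nu}f_\nu(x)$ into a vector $\varphi(x)$.

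Let $h:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. We assume that for each $x\ge0$ there are weights $r_\nu(x)>0$ with

$$\sum_\nu r_\nu(x)\,\xi_\nu\,(\nabla\varphi(x)\xi)_\nu\ge0\ \ \text{for all }\xi,\qquad\max_\nu r_\nu(x)\le\big(1+h(\|x\|_1)\big)\min_\nu r_\nu(x). \tag{2.2}$$

With constant weights this is the semidefinite form of Rosen's condition [15]. Here the weights may vary with $x$, and no regularity is required of them.

Condition (2.2) makes each $f_\nu$ convex in $x_\nu$ on the orthant. The joint Karush-Kuhn-Tucker conditions of (2.1) form problem (1.1) with

$$z=\binom xu,\qquad w=\binom vy,\qquad F(z)=\binom{\varphi(x)+u\nabla g(x)}{-g(x)} . \tag{2.3}$$

Each of their solutions therefore solves all the programs (2.1) simultaneously. This $F$ need not be monotone, but its defect is under control.

**2.1 Lemma** Under (2.2), the function $F$ of (2.3) is a $P_0$-function with $\eta(x,u)\le h(\|x\|_1)$.

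*Proof* Give the weight $r_\nu(x)$ to the variables $x_\nu$ and to the multipliers of $g_\nu$. In the quadratic form of $\operatorname{diag}(r)\nabla F$ the terms containing $\nabla g$ cancel, because $g_\nu$ depends on $x_\nu$ alone. The terms containing the Hessians of the constraints are nonnegative, because $u\ge0$. What remains is nonnegative by (2.2). Now apply (1.2) and Lemma 1.4. □

The results of Section 1 can now be stated in terms of the variables and multipliers of (2.1).

**2.2 Theorem** Assume (2.2). Let $x,u\ge0$ satisfy $y=-g(x)\ge0$ and $v=\varphi(x)+u\nabla g(x)>0$. With $\beta$ as in (1.3), put

$$m:=\min_iv_i,\qquad B:=m\,\beta\big((xv+uy)/m\big).$$

Then every Karush-Kuhn-Tucker point $(\bar x,\bar y,\bar u,\bar v)$ of (2.1) satisfies

$$\bar xv+\bar uy+x\bar v+u\bar y\le B .$$

In particular $\|\bar x\|_1\le B/m$, and $\|\bar u_I\|_1\le B/\min_{i\in I}y_i$ for $I=\{i\mid y_i>0\}$.

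*Proof* For $z'=(x',u')\ge0$ we have $wz'\ge m\|x'\|_1$. By Lemma 2.1, Theorem 1.1(b) applies with the majorant $s\mapsto h(s/m)$. The function (1.3) for this majorant is $s\mapsto m\beta(s/m)$. □

**2.3 Theorem** (Existence and bounds for coupled convex programs) Assume (2.2). Let $z^j=(x^j,u^j)\ge0$, $j=1,\dots,p$, and let $w^j=(v^j,y^j)$ be given by (2.3). Suppose that one of the following holds:

(a) $h\le c$, and the $w^j$ satisfy $(Q_c)$;

(b) $\int_0^\infty dr/(1+h(r))=\infty$, and the $w^j$ satisfy $(Q_\infty)$.

Then (2.1) has a Karush-Kuhn-Tucker point. For every such point, $\|\bar x,\bar u\|_1$ obeys the corresponding bound of Theorem 1.6.

*Proof* Lemma 2.1 gives $\eta(z)\le h(\|z\|_1)$. In case (a), Lemma 1.3 then shows that $F$ has defect at most $c$ on the orthant. Apply Theorem 1.6. □

These are the counterparts of Theorems 2.2 and 2.3 of [8], which concern a single convex program. In the following example the monotone bound is false, while the bound of Theorem 2.2 is exact in the limit.

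**2.4 Example** Take three scalar blocks and no constraints $g_\nu$. Let

$$q(x):=x_1+\log(1+x_1+x_2)-x_3,\qquad\varphi:=(q-1,\ q-1,\ 3-q),$$

and obtain $f_\nu$ by integrating $\varphi_\nu$ with respect to $x_\nu$ from $0$. The weights $r_\nu=|\partial_\nu q|$ give $\operatorname{diag}(r)\nabla\varphi=\nabla q\,\nabla q^T$, and their largest ratio is $2+x_1+x_2$. Thus (2.2) holds with $h(r)=1+r$, for which $\beta(s)=(1+s)\exp(s)-1$.

(a) Take $x=(\alpha,0,0)$ with $1<q(x)\le2$. Then $m=q(x)-1$ and $xv/m=\alpha$, so

$$\|\bar x\|_1\le\beta(\alpha)=\exp(q(x))-1 .$$

Letting $q(x)\downarrow1$ gives $\|\bar x\|_1\le\exp(1)-1$. Equality holds for the solution $\bar x=(0,\exp(1)-1,0)$. The monotone formula would have given $\|\bar x\|_1\le\alpha$, and $\alpha$ can be less than $1$.

(b) For $L\ge3$, let $x'=(2,L-3,\log L)$ and $x''=(0,2L-1,\log L)$. Then

$$\pi(x',x'')=(2-\log2)\,(2,\,-L-2,\,0),\qquad\varphi(x')(x''-x')>0>\varphi(x'')(x''-x').$$

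So $\varphi$ is not a $P_*(\kappa)$ map for any $\kappa$, and it is not pseudomonotone.

We close with a question. Theorem 1.7 treats qualifications that involve only the values $w^j$. Theorem 1.1(c) shows that the location of a point can certify existence even when its value does not qualify. We do not know the exact condition on the pairs $(z^j,w^j)$.
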